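# Exact exponential rates for the absence of internal equilibria and for permanence in Gaussian random games with many strategies and many more players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two rare events in a symmetric $d$-player $n$-strategy evolutionary game with independent standard normal payoffs: that there is no internal equilibrium, and that the replicator dynamics is permanent. Let $M(n,d)=\sqrt\pi\,((d-1)/4)^{(n-1)/2}/\Gamma(n/2)$, and suppose that $n\to\infty$ and $d/n^3\to\infty$. Firstly, we prove that the probability of having no internal equilibrium is $\exp(-(\frac12+o(1))M(n,d)\,n\ln n)$. This is also the rate at which one strategy dominates another. Secondly, we find the rate of having only a fraction $n^{-\alpha n/2}$, $0<\alpha<1$, of the expected number of equilibria, and we describe a game conditioned to have none. Thirdly, we prove that the probability of permanence is $\exp(-(\frac12+o(1))M(n-1,d)\,n^2\ln n)$. For fixed $n\ge3$ and large $d$ we determine the two exponents up to absolute constant factors. They have orders $d^{(n-1)/2}$ and $d^{(n-2)/2}$.

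## 1 Introduction

### 1.1 Motivation

A basic task of evolutionary game theory is to decide whether competing strategies can coexist. Two classical criteria are used [15]. The weak one asks for an internal equilibrium, a population in which all strategies are present and equally fit. The strong one is permanence: every strategy recovers from rarity, whatever the interior initial state, and even if the dynamics is periodic or chaotic.

When the payoffs are unknown it is natural to draw them at random [13, 14]. Duong and Han [8, 9] asked how the equilibria of such a game are distributed, and how they respond to the number $d$ of players and the number $n$ of strategies. They connected the problem with random Bernstein polynomials and studied the expected number $E(n,d)$ of internal equilibria. An expectation does not tell us whether either criterion is met. We therefore ask:

**How likely is a random game to have no internal equilibrium? How likely is it to be permanent? How do the answers depend on $d$ and $n$?**

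For two players the first probability is $1-2^{1-n}$, and other small games have been treated exactly or by sampling [13, 14]. For two strategies, Duong, Tran and Han [11] gave integral formulas for the distribution of the number of equilibria. The closest result to ours is due to Can, Duong and Pham [3]. They proved that for $n=2$ the probability of no equilibrium is $\exp(-(b+o(1))\sqrt d)$, where $b$ is defined through the persistence exponent of a stationary Gaussian process. Their work builds on the theory of random polynomials without real zeros [6, 7]. Multi-strategy games and the distribution of the number of equilibria are among the open directions listed in [4]. For asymmetric games, the mean and the Gaussian fluctuations are discussed in [10]. Permanence of model communities has been explored numerically [16], but we know of no asymptotic result for random multi-player games.

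The case $n=2$ is special because a real function without zeros has a constant sign, so that Gaussian comparison inequalities apply. A vector field without zeros can turn freely. Permanence brings a further difficulty, since it depends on the whole dynamics on the boundary of the simplex. In this paper we show that both probabilities nevertheless have explicit exponential rates when there are many strategies and many more players.

### 1.2 Main results

Throughout, the game is symmetric and its payoffs are independent standard normal variables. Let $N$ be the number of internal equilibria, so that $E(n,d)=\mathbb EN$. We write $p_0(n,d)$, $p_{\rm dom}(n,d)$ and $p_{\rm perm}(n,d)$ for the probabilities that $N=0$, that strategy 1 dominates strategy 2, and that the game is permanent. Definitions are given in Section 2. Put

$$M=M(n,d)=\frac{\sqrt\pi}{\Gamma(n/2)}\Big(\frac{d-1}{4}\Big)^{\frac{n-1}2}.\tag{1}$$

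In items 1–4 we assume that $n\to\infty$ and $d/n^3\to\infty$.

1. Theorem 1 shows that both $\ln p_0$ and $\ln p_{\rm dom}$ equal $-(\frac12+o(1))M\,n\ln n$.
2. Theorem 2 shows that $\ln\mathbb P(N\le n^{-\alpha n/2}E(n,d))=-(\frac\alpha2+o(1))M\,n\ln n$ for each fixed $\alpha\in(0,1)$.
3. Theorem 3 shows that, given $N=0$, the variance of fitness among strategies is about $\ln n$ times its usual value at a typical population state.
4. Theorem 4 shows that $\ln p_{\rm perm}=-(\frac12+o(1))M(n-1,d)\,n^2\ln n$.
5. Theorems 1 and 4 also give their exponents up to absolute constant factors whenever $d\ge C_0n^3$, for every $n\ge2$ and every $n\ge3$ respectively. Here $C_0$ is an absolute constant.

The rate has a simple explanation. Giving one strategy an advantage of $h$ standard deviations everywhere has probability about $e^{-Mh^2/2}$. It divides the expected number of equilibria by about $e^{h^2/2}$. That number is roughly $Mn^{n/2}$, and the last $M$ equilibria are cheap to remove, so $h^2\approx n\ln n$ suffices.

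The main work is to exclude every cheaper mechanism. We show that the points near an equilibrium sample the simplex so evenly that a perturbation of moderate norm cannot single them out, even if it is chosen after seeing the game.

Several ingredients come from elsewhere. Lower bounds by a shift and a small-ball estimate are standard in Gaussian persistence [12]. Rates of the form "capacity times logarithm" are familiar from entropic repulsion [2]. Our reduction to a small net of perturbations is in the spirit of [5]. The use of ergodic measures in the study of permanence follows [19].

### 1.3 Organisation of the paper

Section 2 describes the model and collects Gaussian inequalities and estimates for Bernstein polynomials. Section 3 treats games with few or no internal equilibria, and Section 4 treats permanence. Section 5 discusses the results and their limits. Four technical lemmas are proved in the appendix.

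## 2 Preliminaries: replicator dynamics and random Bernstein polynomials

### 2.1 Replicator dynamics

Put $m=d-1$ and $D=n-1$. Let $\Delta\subset\mathbb R^n$ be the probability simplex, with Lebesgue measure $dx=dx_1\cdots dx_D$. The index $k$ runs over the vectors of $n$ non-negative integers with sum $m$. A player of strategy $i$ whose co-players have composition $k$ receives $a_k^i$. These payoffs are independent $N(0,1)$ variables, and $a_k=(a_k^1,\dots,a_k^n)$. The fitness of strategy $i$ at $x\in\Delta$ is

$$W_i(x)=\sum_ka_k^i\,b_k(x),\qquad b_k(x)=\frac{m!}{k_1!\cdots k_n!}\,x_1^{k_1}\cdots x_n^{k_n},$$

and the replicator dynamics is

$$\dot x_i=x_i\big(W_i(x)-\overline W(x)\big),\qquad \overline W=\sum_ix_iW_i.\tag{2}$$

An *internal equilibrium* is an interior point at which $W_1=\dots=W_n$. Strategy $i$ *dominates* strategy $j$ if $W_i>W_j$ on $\Delta$. The game is *permanent* if there is $\delta>0$ such that every interior solution satisfies $\liminf_{t\to\infty}\min_ix_i(t)\ge\delta$.

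### 2.2 Gaussian inequalities

Let $\xi$ be a standard Gaussian vector in a Euclidean space. We use the following facts [17, 20].

- **(G1)** If $\mathbb P(\xi\in\mathcal A)\ge\frac12$, then $\mathbb P(\operatorname{dist}(\xi,\mathcal A)\ge t)\le e^{-t^2/2}$. If $Q$ is 1-Lipschitz, then $\mathbb P(Q(\xi)\ge\mathbb EQ(\xi)+t)\le e^{-t^2/2}$.
- **(G2)** The probability of a countable intersection of symmetric slabs $\{|\langle\xi,y_j\rangle|\le s_j\}$ is at least the product of their probabilities (Khatri–Šidák).
- **(G3)** If $\mathcal A=-\mathcal A$, then $\mathbb P(\xi\in y+\mathcal A)\ge e^{-\|y\|^2/2}\,\mathbb P(\xi\in\mathcal A)$. For any $\mathcal A$ with $\mathbb P(\xi+y\in\mathcal A)\ge\frac12$, we have $\mathbb P(\xi\in\mathcal A)\ge\frac14e^{-\|y\|-\|y\|^2/2}$.

Both parts of (G3) follow from the formula for the density of a translate.

### 2.3 Random Bernstein polynomials on the simplex

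From now on we work along a sequence of pairs $(n,d)$ with

$$n\ge2,\qquad \omega:=(n^3/m)^{1/4}\to0.\tag{3}$$

The number $n$ may stay bounded unless we say otherwise. Terms $o(1)$ refer to this sequence and are uniform in points and arrays. Inequalities are asserted for all but finitely many terms of the sequence. The constants $c,C>0$ are absolute. Note that $M\to\infty$, and that $M$ exceeds every fixed power of $n$.

An *array* is a family $g=(g_k)$ of numbers or of vectors, with norm $\|g\|^2=\sum_k|g_k|^2$. Define

$$\sigma(x)^2=\sum_kb_k(x)^2,\qquad \varphi_k=\frac{b_k}\sigma,\qquad F_g=\sum_k\varphi_kg_k,\qquad r(x,y)=\sum_k\varphi_k(x)\varphi_k(y).$$

We write $\mathrm E_x$ and $\operatorname{Var}_x$ for the mean and variance when $k$ has the law $\varphi_k(x)^2$.

Our reference measure is $d\lambda=m^D\sigma^2dx$. Since $\sum_kb_k=1$ and $\int b_k\,dx=m!/(m+D)!$, Jensen's inequality gives

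$$\int_\Delta|F_g|^2d\lambda\le m^D\sum_k|g_k|^2\int_\Delta b_k\,dx\le\|g\|^2.\tag{4}$$

The map $u(x)=(\sqrt{2mx_i})_i$ sends $\Delta$ onto the positive orthant of a sphere, and this orthant has area $(2\pi)^{D/2}M$. Normalised area corresponds to the Dirichlet law $d\mu=\Gamma(n/2)\pi^{-n/2}\prod_ix_i^{-1/2}dx$. Put $\varrho(x,y)=|u(x)-u(y)|$. The volume formula for Euclidean balls gives

$$(ct/\sqrt n)^D\le M\,\mu\{y:\varrho(x,y)\le t\}\le(Ct/\sqrt n)^D,\tag{5}$$

with the lower bound valid for $t\le1$. For the lower bound, reflection in the coordinate hyperplanes shows that at least a fraction $2^{-n}$ of the cap lies in the orthant.

With $I_0$ the modified Bessel function, let

$$s(t)=e^{-2t}I_0(2t)=\frac1\pi\int_0^\pi e^{-2t(1-\cos y)}dy.$$

This function is log-convex, and $s(t)=(4\pi t)^{-1/2}(1+O(1/t))$ as $t\to\infty$.

**Lemma 1.** *For all $x,y\in\Delta$ and $\theta\in\mathbb R^n$:*

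1. $\sigma(x)^2=(1+o(1))\sqrt{4\pi m}\,\prod_is(mx_i)$;
2. $\operatorname{Var}_x(\theta\cdot k)\le Cm\sum_ix_i\theta_i^2$ *and* $|\mathrm E_x\,\theta\cdot(k-mx)|^2\le Cnm\sum_ix_i\theta_i^2$;
3. $\|\varphi(x)-\varphi(y)\|\le C\varrho(x,y)$.

*Proof.* See Appendix 6.1. ∎

Sharper estimates hold on the set $U=\{x:\sum_i1/(mx_i)\le\omega\}$. For $x\in U$ put

$$Z_k=\Big(\frac{k_i-mx_i}{\sqrt{mx_i}}\Big)_i,\qquad w_k=e^{|Z_k|/n}.$$

The vector $Z_k$ lies in the $D$-dimensional space $H_x=\{\tau:\sum_i\tau_i\sqrt{x_i}=0\}$. For $\tau\in H_x$ let $\theta_i=\tau_i/\sqrt{mx_i}$, $B=\sum_ix_ie^{\theta_i}$ and $x^\tau=(x_ie^{\theta_i}/B)_i$. Then

$$b_k(x)\,e^{\tau\cdot Z_k}=B^m\,b_k(x^\tau).\tag{6}$$

**Lemma 2.** *The following hold.*

1. $\mu(U)\to1$, *and* $d\lambda=(1+o(1))M\,d\mu$ *on* $U$.
2. *For $x\in U$ we have $\sum_kb_kw_k^2\le C$ and $\sum_k\varphi_k^2w_k^4\le C$. For $\tau\in H_x$ we have $\operatorname{Var}_x(\tau\cdot Z)=(\frac12+o(1))|\tau|^2$, and $\varrho(x,x^\tau)\le1$ if $|\tau|\le1$.*
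3. *For $x,y\in U$ we have* $0\le r(x,y)\le e^{-\varrho(x,y)^2/4}$.

*Proof.* See Appendix 6.2. ∎

Define $R_g=\sum_k\varphi_kw_k|g_k|$ on $U$, and put $t_k=\int_U\varphi_k\,d\lambda$ and $\tilde t_k=\int_U\varphi_kw_k\,d\lambda$. Then

$$\int_UR_g^2\,d\lambda\le C\|g\|^2,\qquad \|t\|^2\le2M,\qquad\|\tilde t\|^2\le CM.\tag{7}$$

Indeed, $R_g^2\le C\sigma^{-2}\sum_kb_k|g_k|^2$ by Cauchy–Schwarz, and we integrate as in (4). Next, $\|t\|^2=\int_UF_t\,d\lambda\le\lambda(U)^{1/2}\|t\|$. The same argument with $R_{\tilde t}$ bounds $\|\tilde t\|$.

## 3 Games with few or no internal equilibria

**Theorem 1 (Probability of no internal equilibrium).**

(a) *If $n\to\infty$ and $d/n^3\to\infty$, then*

$$\ln p_0(n,d)=-\big(\tfrac12+o(1)\big)M(n,d)\,n\ln n,$$

*and the same formula holds for $p_{\rm dom}(n,d)$.*

(b) *There are absolute constants $c,C,C_0>0$ such that, for all $n\ge2$ and $d\ge C_0n^3$,*

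$$e^{-CMn\ln n}\le p_{\rm dom}(n,d)\le p_0(n,d)\le e^{-cMn\ln n}.$$

Section 3.1 gives the lower bounds. Section 3.2 contains the main step towards the upper bounds. Section 3.3 finishes the proof and derives two further theorems.

### 3.1 The cost of domination

Let $z(k)$ be the number of zero entries of $k$.

**Lemma 3.** *There is a positive scalar array $q$, symmetric in the entries of $k$, such that $F_q\ge1$ on $\Delta$ and*

$$\sum_k2^{z(k)}q_k^2\le(1+o(1))M.$$

*Moreover, the gradient of $F_q$ in the variable $u$ has norm at most $C^n$.*

*Proof.* See Appendix 6.3. ∎

**Lemma 4.** *There are numbers $h_n$, depending only on $n$, with $h_n^2/(n\ln n)\to1$ as $n\to\infty$ and with the following property. The set of scalar arrays $\zeta$ with $\sup_\Delta|F_\zeta|<h_n$ contains a countable intersection $\mathcal C$ of symmetric slabs whose Gaussian measures have product at least $e^{-M}$.*

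*Proof.* See Appendix 6.4. ∎

The array $\zeta=(a^1-a^2)/\sqrt2$ is standard Gaussian. If $\zeta\in h_nq+\mathcal C$, then $F_\zeta>0$ on $\Delta$, so strategy 1 dominates strategy 2. By (G2) and (G3),

$$p_0\ge p_{\rm dom}\ge\exp\big(-M-(\tfrac12+o(1))h_n^2M\big).\tag{8}$$

### 3.2 Moderate fitness differences force equilibria

In this subsection arrays take values in $\mathbb R^n=\mathbb R^D\times\mathbb R$. One prime denotes the first $D$ coordinates and two primes denote the last coordinate. A *marked zero* of $g$ is an interior point with $F_g'=0$ and $F_g''<0$. Let $N^*(g)$ be the number of marked zeros. The sign condition will be needed for permanence.

Express the payoffs in an orthonormal basis whose last vector is $(1,\dots,1)/\sqrt n$. Then $a$ is still a standard Gaussian array, the interior zeros of $F_a'$ are the internal equilibria, and $N^*(a)\le N$.

For $x\in U$ let $J_g=\sum_k\varphi_kZ_k\otimes g_k$, regarded as a linear map $H_x\to\mathbb R^n$. Using Euclidean norms of tensors, put

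$$\Theta_g=n^2\sum_{j\ge1}\frac1{n^jj!}\Big|\sum_k\varphi_kZ_k^{\otimes j}\otimes g_k\Big|.$$

This is a seminorm in $g$. We have $|F_g|\le R_g$ and $|J_g|\le\Theta_g\le n^2R_g$.

Let $v=(0,\dots,0,-1)$ and $K\ge n$, and let $s_{\min}$ denote the least singular value. We call $x$ *good for* $h$ if

$$|F_h-v|\le K^{-3}/8,\qquad s_{\min}(J_h')\ge2/K,\qquad\Theta_h\le K/2$$

at $x$. We call $g$ *small at* $x$ if

$$|F_g|\le K^{-3}/8,\qquad|J_g|\le1/K,\qquad\Theta_g\le K/2.$$

**Lemma 5.** *If $x$ is good for $h$ and $g$ is small at $x$, then $h+g$ has a marked zero within $\varrho$-distance $1$ of $x$.*

*Proof.* Write $F$ and $J$ for $F_{h+g}(x)$ and $J_{h+g}(x)$. Let $G(\tau)=\sum_k\varphi_ke^{\tau\cdot Z_k}(h_k+g_k)$ and $\delta=1/(2K^2)$. For $|\tau|\le\delta$, expanding the exponential gives

$$|G(\tau)-F|\le\delta K,\qquad|G(\tau)-F-J\tau|\le\delta^2K.$$

Hence $\tau-(J')^{-1}G'(\tau)$ has norm at most $K(K^{-3}/4+\delta^2K)=\delta$. By Brouwer's theorem, $G'(\tau)=0$ for some $|\tau|\le\delta$. At this point $G''(\tau)\le-1+K^{-3}/4+\delta K<0$. By (6), $x^\tau$ is a marked zero, and Lemma 2 bounds its distance from $x$. ∎

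We now construct a random density carried mostly by good points. Let $\xi$ be a standard Gaussian array, $f$ a deterministic array and $\eta\in(0,1]$. Define

$$\nu(x)=\frac{\exp(-|F_{\xi+f}(x)-v|^2/2\eta^2)}{\mathbb E\exp(-|F_{\xi+f}(x)-v|^2/2\eta^2)}.$$

Put $A=(F_f(x)-v)/\sqrt{1+\eta^2}$, define $B$ likewise at $y$, and let $\rho=r(x,y)/(1+\eta^2)$. Then $\mathbb E\nu(x)\nu(y)$ is the ratio of a joint Gaussian density to the product of its marginals:

$$\mathbb E\nu(x)\nu(y)=(1-\rho^2)^{-n/2}\exp\frac{2\rho A\cdot B-\rho^2(|A|^2+|B|^2)}{2(1-\rho^2)}\le(1-\rho^2)^{-n/2}e^{(|A|^2+|B|^2)/4}.\tag{9}$$

**Lemma 6.** *If $x\in U$ and $|F_f(x)-v|\le n$, then*

$$\mathbb E\big[\nu(x)\mathbf 1\{x\text{ is not good for }\xi+f\}\big]\le C\,\frac{n^2R_f(x)+n^3}K+CK^3n\eta.$$

*Proof.* Write $\xi=\varphi(x)\otimes X+\xi^\perp$ with $X=F_\xi(x)$, and work under the probability $\nu(x)\,d\mathbb P$. The array $\xi^\perp$ keeps its law and remains independent of $X$. The vector $X+F_f-v$ is normal, with mean $\eta^2(F_f-v)/(1+\eta^2)$ and covariance $\eta^2I/(1+\eta^2)$. So $|F_{\xi+f}-v|$ has mean at most $2n\eta$, and $|X|$ has mean at most $3n$.

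We have $(|Z_k|/n)^j/j!\le2^{-j}w_k^2$. Jensen's inequality and Lemma 2 therefore give, under $\mathbb P$,

$$\mathbb E\Theta_{\xi^\perp}\le\mathbb E\Theta_\xi\le n^2\sum_{j\ge1}2^{-j}\Big(n\sum_k\varphi_k^2w_k^4\Big)^{1/2}\le Cn^{5/2}.$$

Also $\Theta_{\varphi\otimes X}\le Cn^2|X|$. Thus $\Theta_{\xi+f}$ has mean at most $n^2R_f+Cn^3$ under the new probability.

Given $X$, the rows of $J'_{\xi+f}$ are independent Gaussian vectors with covariance at least $I/4$, by Lemma 2. The distance from one row to the span of the others is below $t$ with probability at most $Ct$. The least of these $D$ distances is at most $\sqrt D\,s_{\min}$. So $s_{\min}<2/K$ has probability at most $Cn^{3/2}/K$. Markov's inequality handles the other two conditions. ∎

The following proposition is the core of the paper.

**Proposition 1.** *Fix $0<\alpha<\gamma<1$ and $\varepsilon>0$, and let $n\to\infty$ under (3). With probability at least $1-e^{-n^4M/2}$, the following implication holds:*

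$$\lambda\{x\in U:|F_\xi(x)|^2\le\alpha n\ln n\}\ge\varepsilon M\quad\Longrightarrow\quad N^*(\xi)\ge Mn^{(1-\gamma)n/2}.$$

*Proof.* Put $\beta=(\alpha+\gamma)/2$, $K=n^6$ and $\eta=n^{-20}$. On $U$ define

$$\Phi_k=\varphi_k\cdot\big(1,\;Z_k\mathbf 1\{|Z_k|\le n^2\}\big),\qquad V_g=\Big|\sum_k\Phi_k\otimes g_k\Big|,\qquad[g]^2=\int_UV_g^2\,d\lambda.$$

Then $|\Phi_k|\le2n^2\varphi_k$, $|F_g|\le V_g$ and $|J_g|\le V_g+n^2e^{-n}R_g$. Consequently

$$V_g(x)\le n^{-19}\ \text{ and }\ R_g(x)\le n^4/2\quad\Longrightarrow\quad g\text{ is small at }x.\tag{10}$$

Let $\mathcal G$ be the set of sums $g^1+g^2$ such that $\|g^1\|,\|g^2\|\le2n^2\sqrt M$ and

$$|g_k^1|\le2n^{27}t_k\ \text{ for all }k,\qquad[g^1]\le n^{-20}\sqrt M,\qquad\sum_k|g_k^2|\,t_k\le n^{-22}M.$$

Call a deterministic array $f$ *admissible* if the set

$$S=\{x\in U:|F_f-v|^2\le\beta n\ln n,\ R_f\le n^3\}$$

has $\lambda(S)\ge\varepsilon M/2$. In Steps 1–3 we fix such an $f$. All estimates are uniform in $f$.

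*Step 1: the density $\nu$ is evenly spread.* Let $x,y\in S$. If $\varrho(x,y)^2\ge1200\ln n$, then $\rho\le n^{-300}$ by Lemma 2. The identity in (9) then gives $|\mathbb E\nu(x)\nu(y)-1|\le n^{-200}$. For all other pairs, (9) and Lemma 2 give

$$\mathbb E\nu(x)\nu(y)\le C^nn^{\beta n/2}\max\{\eta,\min(\varrho,1)\}^{-n}.$$

Integrate over dyadic shells around $x$, using (5) and Lemma 2(1). We obtain

$$\int_{y\in S,\ \varrho^2\le1200\ln n}\big(1+\mathbb E\nu(x)\nu(y)\big)\,d\lambda(y)\le\chi:=C^nn^{(\beta n-D)/2}\big(\eta^{-1}+(\ln n)^{D/2}\big).\tag{11}$$

Note that $\chi=n^{-(1-\beta)n/2+o(n)}$. For any function $\psi$ on $S$, the inequality $2|\psi(x)\psi(y)|\le\psi(x)^2+\psi(y)^2$ now gives

$$\operatorname{Var}\int_S\psi\nu\,d\lambda\le n^{-200}\Big(\int_S|\psi|\,d\lambda\Big)^2+\chi\int_S\psi^2d\lambda.\tag{12}$$

*Step 2: a typical event.* Let $\mathcal A_f$ be the event that the following six bounds hold. All integrals are over $S$ with respect to $\lambda$.

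$$\begin{aligned}
X_0&=\int\nu\ge\varepsilon M/3,&
X_1&=\int\nu\,\mathbf 1\{\text{not good for }\xi+f\}\le n^{-1/2}M,\\
X_2&=\sum_k\Big(\int\varphi_kw_k\nu\Big)^2\le nM,&
X_3&=\sum_k\Big(\int\varphi_k(\nu-1)\Big)^2\le n^{-100}M,\\
X_4&=\sum_{k,l}t_kt_l\Big|\int\Phi_k\cdot\Phi_l\,(\nu-1)\Big|\le n^{-95}M,\quad&
X_5&=\iint_{\varrho\le2}\nu(x)\nu(y)\le n\chi M.
\end{aligned}$$

We claim that $\mathbb P(\mathcal A_f)\to1$. By (12), $X_0$ has mean $\lambda(S)$ and variance $o(M^2)$. Lemma 6 gives $\mathbb EX_1\le CM/n$. By (12), (7) and Lemma 2, $\mathbb EX_2\le CM$ and $\mathbb EX_3\le Cn^{-200}M$. By (11), $\mathbb EX_5\le2\chi M$.

For $X_4$, put $T_{kl}=\int_\Delta\varphi_k\varphi_l\,d\lambda$. The product $b_kb_l$ is a constant multiple $\kappa\,b^{(2m)}_{k+l}$ of a Bernstein basis polynomial of degree $2m$. Therefore $T_{kl}\ge3^{-D}\kappa$. Also $b^{(2m)}_j=\sum_kb_kb_{j-k}\le\sigma^2$. It follows that $\varphi_k\varphi_l\le3^DT_{kl}$ everywhere.

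Apply (12) to $\psi=\Phi_k\cdot\Phi_l$, which satisfies $|\psi|\le4n^4\varphi_k\varphi_l$. The variance is at most $16n^8T_{kl}^2(n^{-200}+3^D\chi)$. By (4) and (7),

$$\mathbb EX_4\le Cn^{-96}\sum_{k,l}t_kt_lT_{kl}\le Cn^{-96}M.$$

The claim follows from the inequalities of Chebyshev and Markov.

*Step 3: on $\mathcal A_f$ we have $N^*(\xi+f+g)\ge Mn^{(1-\gamma)n/2}$ for every $g\in\mathcal G$.* Expanding the square in the first line, and using Cauchy–Schwarz in the other two, we get

$$\begin{aligned}
\int_SV_{g^1}^2\,\nu\,d\lambda&\le[g^1]^2+4n^{54}X_4\le2n^{-40}M,\\
\int_SV_{g^2}\,\nu\,d\lambda&\le2n^2\Big(\sum_k|g_k^2|t_k+\|g^2\|\sqrt{X_3}\Big)\le3n^{-20}M,\\
\int_SR_g\,\nu\,d\lambda&\le\|g\|\sqrt{X_2}\le4n^{5/2}M.
\end{aligned}$$

By (10), $g$ is small outside a set of $\nu\lambda$-measure $O(M/n)$. So the points of $S$ that are good for $\xi+f$, and at which $g$ is small, have $\nu\lambda$-measure at least $\varepsilon M/4$.

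By Lemma 5 each such point is within distance 1 of a marked zero of $\xi+f+g$. If there are $N^*<\infty$ marked zeros, these points can be split into $N^*$ sets of diameter at most 2. Cauchy–Schwarz gives $X_5\ge(\varepsilon M/4)^2/N^*$. Hence $N^*\ge\varepsilon^2M/(16n\chi)\ge Mn^{(1-\gamma)n/2}$.

*Step 4: a small net.* The quadratic form $[g]^2$ has matrix $\widehat T_{kl}=\int_U\Phi_k\cdot\Phi_l\,d\lambda$, and $[g]\le2n^2\|g\|$ by (4). Note that $\iint_{U\times U}r\,d\lambda\,d\lambda=\|t\|^2$. Splitting at $\varrho^2=1200\ln n$ gives

$$\operatorname{tr}\widehat T^2\le16n^8\iint_{U\times U}r^2\,d\lambda\,d\lambda\le16n^8\Big(n^{-300}\|t\|^2+\lambda(U)\Big(\frac{C\ln n}n\Big)^{D/2}\Big)\le n^{-200}M.$$

Thus at most $n^{-108}M$ eigenvalues of $\widehat T$ exceed $n^{-46}$. The corresponding projection $\Pi$ on $\mathbb R^n$-valued arrays has rank at most $n^{-107}M$, and

$$[g]\le2n^2\|\Pi g\|+n^{-23}\|g\|.$$

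Let $\mathcal B=\{f:\|f\|\le n^2\sqrt M,\ |f_k|\le n^{27}t_k\text{ for all }k\}$. Choose a maximal set $\mathcal N\subset\mathcal B$ whose images under $\Pi$ are $n^{-23}\sqrt M$-separated. Comparing volumes gives $|\mathcal N|\le(3n^{25})^{\operatorname{rank}\Pi}\le\exp(n^{-100}M)$. Every element of $\mathcal B$ is within $n^{-20}\sqrt M$ of $\mathcal N$ in the seminorm $[\,\cdot\,]$.

*Step 5: two applications of isoperimetry.* Let $\mathcal E$ be the set of arrays $\xi$ such that

- $\int_U|F_\xi|^2d\lambda\le Mn\sqrt{\ln n}$, and
- $\operatorname{dist}(\xi,\mathcal A_f)<n^{-23}\sqrt M$ for every admissible $f\in\mathcal N$.

The integral has mean $n\lambda(U)$. By (G1), the second condition fails with probability at most $|\mathcal N|\exp(-n^{-46}M/2)\to0$. Hence $\mathbb P(\mathcal E)\ge\frac12$. By (G1) again, outside an event of probability $e^{-n^4M/2}$, a standard Gaussian array can be written as $\xi^*=\xi+f^*$ with $\xi\in\mathcal E$ and $\|f^*\|\le n^2\sqrt M$.

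Suppose that such a $\xi^*$ satisfies the hypothesis of the implication. Split $f^*=f^1+f^2$, where $f^1$ keeps the entries with $|f_k^*|\le n^{27}t_k$. Then $f^1\in\mathcal B$, and

$$\sum_k|f_k^2|t_k\le n^{-27}\|f^*\|^2\le n^{-23}M.$$

Choose $f\in\mathcal N$ with $[f^1-f]\le n^{-20}\sqrt M$. Outside a subset of $U$ of measure $o(M)$, each of $F_\xi$, $F_{f^2}$ and $F_{f^1-f}$ is $o(\sqrt{n\ln n})$. By (7), $R_f\le n^3$ outside such a set too. Since $F_f=F_{\xi^*}-F_\xi-F_{f^2}-F_{f^1-f}$ and $\alpha<\beta$, the array $f$ is admissible.

We can therefore write $\xi=\xi_0+e$ with $\xi_0\in\mathcal A_f$ and $\|e\|\le n^{-23}\sqrt M$. Then

$$\xi^*=\xi_0+f+(f^1-f)+(f^2+e).$$

The last two terms form an element of $\mathcal G$, because $\sum_k|e_k|t_k\le\|e\|\,\|t\|\le2n^{-23}M$. Step 3 completes the proof. ∎

For fixed $n$ a shorter argument gives the right order.

**Proposition 2.** *For each fixed $n\ge2$ there is $c_n>0$ such that $\mathbb P(N^*(\xi)=0)\le e^{-c_nM}$ for all large $d$.*

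*Proof.* Take $f=0$ and $S=U$. Choose $K$, and then $\eta$, so that the bound in Lemma 6 is at most $1/100$. By (9), $|\mathbb E\nu(x)\nu(y)-1|\le C_nr(x,y)$. Lemma 2 and (5) then give $\operatorname{Var}\int_U\psi\nu\,d\lambda\le C_n\int_U\psi^2d\lambda$.

Define $X_0,X_1,X_2$ as in Step 2. With probability at least $\frac12$ we have $X_0-X_1\ge M/2$ and $X_2\le C_nM$. On this event, for every $g$ there is a good point with $R_g\le2\|g\|\sqrt{X_2}/M$. If $\|g\|^2\le2c_nM$ and $c_n$ is small enough, then $g$ is small at this point. So $\xi+g$ has a marked zero. Now apply (G1). ∎

### 3.3 Exponential rates and the conditioned game

*Proof of Theorem 1.* Let $n\to\infty$. By (4), the function $Q(g)=(\int_U|F_g|^2d\lambda)^{1/2}$ is 1-Lipschitz, and $\mathbb EQ(a)^2=n\lambda(U)=o(Mn\ln n)$.

Fix $\alpha<\gamma$ in $(0,1)$ and $\varepsilon>0$. Outside the exceptional event of Proposition 1, the inequality $N<Mn^{(1-\gamma)n/2}$ forces $Q(a)^2\ge(1-2\varepsilon)\alpha Mn\ln n$. Apply (G1), and then let $\alpha\uparrow\gamma$ and $\varepsilon\downarrow0$. This gives

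$$\mathbb P\big(N<Mn^{(1-\gamma)n/2}\big)\le\exp\big(-(\tfrac\gamma2-o(1))Mn\ln n\big).\tag{13}$$

Letting $\gamma\uparrow1$ and using (8) proves (a).

If (b) failed, there would be a sequence satisfying (3) along which $-\ln p_0/(Mn\ln n)\to0$ or $-\ln p_{\rm dom}/(Mn\ln n)\to\infty$. Along a subsequence, $n$ tends to infinity or is constant. The first case contradicts (a). The second contradicts Proposition 2 or (8). ∎

**Theorem 2 (Probability of few internal equilibria).** *Let $n\to\infty$ and $d/n^3\to\infty$. Then $E(n,d)=Mn^{n/2+o(n)}$ and, for each fixed $\alpha\in(0,1)$,*

$$\ln\mathbb P\big(N\le n^{-\alpha n/2}E(n,d)\big)=-\big(\tfrac\alpha2+o(1)\big)Mn\ln n.$$

*Proof.* Work in the orthonormal basis of Section 3.2. For $0\le h\le n$, add $hq$ to the first coordinate of $a$, and let $N_h$ be the resulting number of internal equilibria.

By the Kac–Rice formula [1, Theorem 6.2], $\mathbb EN_h$ is the integral over $u$ of the density of the field at $0$ times the conditional mean of its absolute Jacobian. The field has constant variance, so it is independent of its derivative at the same point. Its density at $0$ is at most $(2\pi)^{-D/2}e^{-h^2/2}$, because $F_q\ge1$.

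The rows of the derivative are independent. By Lemma 1(3), their centred parts have mean square norm at most $Cn$. Only the first row has a non-zero mean, of norm at most $hC^n$. Hadamard's inequality gives

$$\mathbb EN_h\le C^nn^{n/2}e^{-h^2/2}M.$$

Taking $h=0$, and using (13) with $\gamma$ small, proves the formula for $E(n,d)$. The upper bound on the probability now follows from (13) with $\gamma\uparrow\alpha$.

For the lower bound take $h^2=(\alpha+\varepsilon)n\ln n$. By Markov's inequality, $N_h\le n^{-\alpha n/2}E(n,d)$ with probability at least $\frac12$. Apply (G3) with $\|hq\|^2\le(1+o(1))h^2M$, and let $\varepsilon\downarrow0$. ∎

The strength of selection at $x$ can be measured by

$$\mathcal S(x)=\frac1{(n-1)\sigma(x)^2}\sum_i\Big(W_i(x)-\frac1n\sum_jW_j(x)\Big)^2.$$

In an unconditioned game $\mathcal S(x)$ has mean 1 and variance $2/(n-1)$.

**Theorem 3 (A game without internal equilibria).** *Let $n\to\infty$ and $d/n^3\to\infty$. Let $X$ have the Dirichlet law $\mu$ and be independent of the game. Conditionally on $N=0$, we have $\mathcal S(X)/\ln n\to1$ in probability.*

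*Proof.* Put $Y=|F_a|^2/(n\ln n)$ and fix $\varepsilon\in(0,1)$. By (G1) and Theorem 1, the event $\int_UY\,d\lambda>(1+\varepsilon)M$ has probability $o(p_0)$. By Proposition 1, the same is true of the event that $N=0$ and $\lambda\{x\in U:Y\le1-\varepsilon\}\ge\varepsilon M$.

If $N=0$ and neither event occurs, then $\int_U|Y-1|\,d\lambda\le(5\varepsilon+o(1))M$. By Lemma 2(1), $Y(X)\to1$ in conditional probability. Finally, $|F_a|^2=(n-1)\mathcal S+(F_a'')^2$, and $F_a''(X)$ is a standard normal variable independent of $N$. ∎

**Remark 1.** Akin [21] proved that a two-player game without internal equilibria has a mixed strategy that weakly dominates another. Theorem 1 is a multi-player analogue at the level of exponential rates. Every event lying between domination and $N=0$ has the same rate. We do not claim that domination is likely given $N=0$.

## 4 Permanence

**Theorem 4 (Probability of permanence).** *Write $M_1=M(n-1,d)$.*

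(a) *If $n\to\infty$ and $d/n^3\to\infty$, then*

$$\ln p_{\rm perm}(n,d)=-\big(\tfrac12+o(1)\big)M_1\,n^2\ln n.$$

(b) *There are absolute constants $c,C,C_0>0$ such that, for all $n\ge3$ and $d\ge C_0n^3$,*

$$e^{-CM_1n^2\ln n}\le p_{\rm perm}(n,d)\le e^{-cM_1n^2\ln n}.$$

We place permanence between two static conditions on the facets $\Delta_j=\{x\in\Delta:x_j=0\}$, and then show that the two conditions have the same rate.

**Lemma 7.** *The game is permanent if*

$$W_j>\frac1n\sum_iW_i\quad\text{on }\Delta_j,\qquad j=1,\dots,n.\tag{14}$$

*It is not permanent if the relative interior of some $\Delta_j$ contains a rest point of (2) with $W_j<\overline W$.*

*Proof.* The logarithmic derivative of $\prod_ix_i$ along (2) is $\Psi=\sum_i(W_i-\overline W)$. By the average Lyapunov function theorem [15, Theorem 12.2.1], the game is permanent if every boundary solution has $\int_0^T\Psi\,dt>0$ for some $T>0$.

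Suppose this fails for some solution. A limit of its time averages is an invariant probability measure on the boundary under which $\Psi$ has non-positive mean. So there is an ergodic measure $\varpi$ with these properties. It is carried by the relative interior of a proper face, with strategy set $I$.

Put $y_i=\int W_i\,d\varpi$, $y=\int\overline W\,d\varpi$ and $\bar y=\frac1n\sum_iy_i$. For $i\in I$, the ergodic theorem and recurrence, applied to $\ln x_i(t)$, give $y_i=y$. For $j\notin I$, (14) gives $y_j>\bar y$. Since $\sum_i(y_i-\bar y)=0$, we obtain $y<\bar y$. Thus $\int\Psi\,d\varpi=n(\bar y-y)>0$, a contradiction.

For the second assertion, $dx_j$ is a left eigenvector of the linearisation at the rest point, with eigenvalue $W_j-\overline W<0$. It therefore does not vanish on the stable subspace. The stable manifold then contains interior points, whose orbits converge to the boundary. ∎

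*Proof of Theorem 4.* We apply Sections 2 and 3 on each facet, with $n-1$ in place of $n$. Only the payoffs $a_k$ with $k_j=0$ matter on $\Delta_j$. Let $\mathbf 1_I$ denote the indicator vector of $I$, let $\mathbf 1=(1,\dots,1)$, and define the unit vectors

$$e^j=\sqrt{\tfrac n{n-1}}\,\big(\mathbf 1_{\{j\}}-\tfrac1n\mathbf 1\big).$$

*Lower bound.* The array $\zeta^j(a)=(a_k\cdot e^j)_{k:\,k_j=0}$ is standard Gaussian. Condition (14) says that $F_{\zeta^j(a)}>0$ on $\Delta_j$ for every $j$. Take $q$, $\mathcal C$ and $h=h_{n-1}$ from Lemmas 3 and 4 for $n-1$ strategies. By (G2), the symmetric set $\mathcal C^*=\{a:\zeta^j(a)\in\mathcal C\text{ for all }j\}$ has probability at least $e^{-nM_1}$.

Suppose that $k$ has a set $I$ of $z\ge1$ zero entries. Let $q_k$ be the entry of $q$ obtained by deleting one of them. By symmetry it does not matter which. Put

$$y_k=hq_k\,\frac{\sqrt{n(n-1)}}{n-z}\Big(\mathbf 1_I-\frac zn\mathbf 1\Big),$$

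and put $y_k=0$ if $k$ has no zero entry. Then $y_k\cdot e^j=hq_k$ for $j\in I$. Since $z(n-z)\ge n-1$,

$$|y_k|^2=h^2q_k^2\,\frac{z(n-1)}{n-z}\le z\,2^{z-1}h^2q_k^2.$$

The index $k$ belongs to $z$ facets and has $z-1$ zero entries in each of them. Lemma 3 therefore gives $\|y\|^2\le(1+o(1))nh^2M_1$. Every $a\in y+\mathcal C^*$ satisfies (14). By (G3),

$$p_{\rm perm}\ge\exp\big(-nM_1-(\tfrac12+o(1))\,n\,h_{n-1}^2M_1\big).\tag{15}$$

*Upper bound.* For $k_j=0$, let $\xi_k^j\in\mathbb R^{n-1}$ be the coordinates of the projection of $a_k$ onto $\mathbf 1^\perp$, in an orthonormal basis ending with $e^j$. Then $\xi^j$ is a standard Gaussian array. At a marked zero of $\xi^j$ the $W_i$ with $i\ne j$ are equal, and $W_j$ is smaller. By Lemma 7, permanence implies $N^*(\xi^j)=0$ for all $j$.

Let $n\to\infty$. Denote by $U_j$ and $\lambda_j$ the set $U$ and the measure $\lambda$ on $\Delta_j$, and put

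$$Q(a)^2=\sum_j\int_{U_j}|F_{\xi^j}|^2d\lambda_j\le\sum_k|a_k|^2\sum_{j:\,k_j=0}m^{n-2}\int_{U_j}b_k\,dx.$$

We claim that each inner sum on the right is at most 1. Its $j$-th term is at most the probability of $U_j$ under the Dirichlet law on $\Delta_j$ with parameters $(k_i+1)_{i\ne j}$. This settles the case $z=z(k)=1$.

If $z\ge2$, consider the sum of $mx_i$ over the $z-1$ other zero entries of $k$. Its mean under this Dirichlet law is at most $z-1$. On $U_j$ it is at least $(z-1)^2/\omega$, by Cauchy–Schwarz. By Markov's inequality the inner sum is at most $z\omega/(z-1)\le1$. This proves the claim.

Thus $Q$ is a 1-Lipschitz seminorm, and $\mathbb EQ(a)^2\le2n^2M_1$. Fix $\varepsilon>0$ and apply Proposition 1 on every facet. Outside an event of probability $ne^{-(n-1)^4M_1/2}$, permanence implies $Q(a)^2\ge(1-\varepsilon)M_1n^2\ln n$. Together with (G1) and (15), this proves (a).

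For fixed $n\ge3$, Proposition 2 on one facet gives $p_{\rm perm}\le e^{-c_{n-1}M_1}$. Part (b) follows from this bound, (15) and (a), by the subsequence argument used for Theorem 1. ∎

**Remark 2.** Condition (14) excludes symmetric Nash equilibria on the boundary, because the proof of Lemma 7 gives $\Psi>0$ at every boundary rest point. A marked zero on a facet is such an equilibrium. So Theorem 4 also holds for the probability that every symmetric Nash equilibrium is completely mixed.

## 5 Discussion and outlook

How likely is coexistence in a random game? For Gaussian payoffs, $n\ge3$ and $d\gg n^3$, an internal equilibrium exists with overwhelming probability, while permanence fails with overwhelming probability. When also $n\to\infty$, we have found the exact rates of both exceptions. Their ratio is

$$\frac{\ln p_{\rm perm}}{\ln p_0}=(1+o(1))\sqrt{2n^3/d}\to0.$$

Permanence is therefore far more likely than the absence of equilibria. The reason is that it constrains only the boundary of the simplex.

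The results also show that the number of equilibria is far from Poisson. A Poisson law would give $-\ln p_0=E(n,d)$. By Theorems 1 and 2 the true exponent is smaller by a factor $n^{n/2+o(n)}$. The far lower tail is governed by $M(n,d)$, which counts the slowly varying degrees of freedom of a fitness function.

Three questions remain open. First, for fixed $n\ge3$ we have determined only the orders of the exponents. We have not proved that $d^{-(n-1)/2}\ln p_0$ or $d^{-(n-2)/2}\ln p_{\rm perm}$ converges. Second, when $d$ has order $n^3$ or less, a typical state under $\mu$ has a strategy that is absent from many groups, and we expect the constant to change. Third, our upper bounds use Gaussian isoperimetry, and it would be interesting to know for which other payoff distributions the same rates hold.

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $P_t(j)=e^{-t}t^j/j!$, so that $s(t)=\sum_jP_t(j)^2$. Let $Y(t)$ have the law $P_t(j)^2/s(t)$. Then $\mathbb EY(t)^2=t^2$, and $\mathbb EY(t)=tI_1(2t)/I_0(2t)=t-\frac14+O(1/t)$. Hence, for all $t\ge0$,

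$$\mathbb EY(t)=t+O(1),\qquad\operatorname{Var}Y(t)=t/2+O(1),\qquad\mathbb E(Y(t)-t)^2\le Ct.$$

The generating function of $Y(t)$ is $I_0(2t\sqrt z)/I_0(2t)$, a product of linear factors with negative zeros. So $Y(t)$ is a convergent sum of independent Bernoulli variables. If such a sum $S$ has mean $\bar S$ and variance $\varsigma^2$, then

$$\sup_j\Big|\varsigma\,\mathbb P(S=j)-(2\pi)^{-1/2}e^{-(j-\bar S)^2/2\varsigma^2}\Big|\le C/\varsigma.\tag{16}$$

This is Platonov's local limit bound; see [18]. It passes from finite to infinite sums by taking limits.

Take independent variables $Y_i=Y(mx_i)$. Since $b_k(x)=\prod_iP_{mx_i}(k_i)/P_m(m)$,

$$\sigma(x)^2=P_m(m)^{-2}\,\mathbb P\Big(\sum_iY_i=m\Big)\prod_is(mx_i).$$

The sum $\sum_iY_i$ has mean $m+O(n)$ and variance $m/2+O(n)$. By (16), the probability above is $(1+o(1))(\pi m)^{-1/2}$. Stirling's formula proves part 1.

The law $\varphi_k(x)^2$ is that of $(Y_i)$ given $\sum_iY_i=m$. Suppose $\sum_{i\in I}x_i\le\frac34$. Applying (16) to $\sum_{i\notin I}Y_i$ shows that the law of $(k_i)_{i\in I}$ has density at most $C$ with respect to that of $(Y_i)_{i\in I}$. Both bounds of part 2 follow for vectors $\theta$ supported on $I$.

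If all $x_i\le\frac14$, the indices can be split into two such sets. If some $x_j>\frac14$, replace each $\theta_i$ by $\theta_i-\theta_j$. This leaves $\theta\cdot(k-mx)$ unchanged and increases $\sum_ix_i\theta_i^2$ by a factor of at most 10. Part 2 follows in both cases.

Along an interior path put $\theta_i=\dot x_i/x_i$. Then

$$\dot\varphi_k=\varphi_k\,(\theta\cdot k-\mathrm E_x\theta\cdot k),\qquad m\sum_ix_i\theta_i^2=2|\dot u|^2.\tag{17}$$

So $\|\dot\varphi\|\le C|\dot u|$. Integrating along great circles, and using continuity at the boundary, proves part 3. ∎

### 6.2 Proof of Lemma 2

Under $\mu$ we may write $x_i=\gamma_i/\sum_j\gamma_j$, where the $\gamma_i$ are independent Gamma$(\frac12)$ variables. Their sum is independent of $x$ and is at most $n$ with probability at least $\frac12$. Hence, for every non-empty set $I$,

$$\int\prod_{i\in I}\min\Big(1,\frac1{mx_i}\Big)d\mu\le2\Big(\mathbb E\min\Big(1,\frac n{m\gamma_1}\Big)\Big)^{|I|}\le\big(C\sqrt{n/m}\big)^{|I|}.\tag{18}$$

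Markov's inequality gives $\mu(\Delta\setminus U)\le C\omega$. For any fixed $A\ge1$, Lemma 1 shows that on $U_A=\{\sum_i1/(mx_i)\le A\omega\}$,

$$\sigma(x)^2=(1+o(1))(4\pi m)^{-D/2}\prod_ix_i^{-1/2}.\tag{19}$$

This proves part 1.

We prove part 2 on each $U_A$. Let $|\tau|$ be bounded in (6). Then $\sum_i|\theta_i|=o(1)$ and $B=1+(1+o(1))|\tau|^2/(2m)$. Also $x^\tau\in U_{2A}$, and $\sigma(x^\tau)/\sigma(x)\to1$ by (19). Therefore

$$\sum_kb_ke^{\tau\cdot Z_k}=(1+o(1))e^{|\tau|^2/2},\qquad\mathrm E_xe^{2\tau\cdot Z}=(1+o(1))e^{|\tau|^2}.$$

Convergence of moment generating functions implies convergence of variances, which gives the variance formula. For an orthonormal basis $(\tau_j)$ of $H_x$, convexity gives $w_k^4\le D^{-1}\sum_je^{4|\tau_j\cdot Z_k|}$. This proves the two moment bounds. By (17), the path $t\mapsto x^{t\tau}$, $0\le t\le1$, has speed at most $(1+o(1))|\tau|/\sqrt2$ in the variable $u$. This proves the distance bound.

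For part 3, put $B=\sum_i\sqrt{x_iy_i}=1-\varrho^2/(4m)$ and $p_i=\sqrt{x_iy_i}/B$. Then $p\in U$, and (19) gives

$$r(x,y)=\frac{B^{2m}\sigma(p)^2}{\sigma(x)\sigma(y)}=(1+o(1))B^{2m+n/2}\le2e^{-\varrho^2/2}.$$

This suffices when $\varrho\ge2$.

Let $\varrho\le2$ and $\theta_i=\ln(y_i/x_i)$. Since $\min_iu_i(x)\to\infty$, we have $\max_i|\theta_i|=o(1)$ and $m\sum_ix_i\theta_i^2=(2+o(1))\varrho^2$. Put $\Lambda(t)=\ln\sum_kb_k(x)^2e^{2t\theta\cdot k}$. For some $t\in(0,1)$,

$$\ln r(x,y)=\Lambda(\tfrac12)-\tfrac12\big(\Lambda(0)+\Lambda(1)\big)=-\tfrac18\,\frac{d^2\Lambda}{dt^2}(t)=-\tfrac12\operatorname{Var}_p(\theta\cdot k),$$

where now $p\in U_2$ is proportional to $(x_ie^{t\theta_i})_i$. From $\sum_ix_ie^{\theta_i}=1$ we get $\sum_ip_i\theta_i=O(\varrho^2/m)$. Part 2 at $p$ then gives $\operatorname{Var}_p(\theta\cdot k)=(1+o(1))\varrho^2$, as required. ∎

### 6.3 Proof of Lemma 3

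Put $q_k=\kappa\,(\sqrt{4\pi m}\prod_is(k_i))^{1/2}$. This is a log-convex, hence convex, function of $k\in[0,\infty)^n$. The mean of $k$ under the weights $b_k(x)$ is $mx$. By Jensen's inequality and Lemma 1, we can choose $\kappa=1+o(1)$ so that $F_q\ge1$ on $\Delta$.

Let $c_j=\Gamma(j+\frac12)/(2\sqrt\pi\,j!)$. Stirling's formula gives $2^{\mathbf 1\{j=0\}}s(j)\le c_j(1+C/(j+1))$. The Dirichlet integral and $n^2/m\to0$ give

$$\sqrt{4\pi m}\prod_ic_{k_i}=\frac{\sqrt{4\pi m}\;\Gamma(m+n/2)}{2^n\,m!\,\Gamma(n/2)}\int b_k\,d\mu=(1+o(1))M\int b_k\,d\mu.$$

Comparing with the Bernstein basis of degree $m+|I|$ shows that $\sum_kb_k\prod_{i\in I}(k_i+1)^{-1}\le\prod_{i\in I}(mx_i)^{-1}$. Applying this to those $i\in I$ with $mx_i\ge1$, we obtain

$$\sum_kb_k(x)\prod_{i\in I}\frac1{k_i+1}\le\prod_{i\in I}\min\Big(1,\frac1{mx_i}\Big).\tag{20}$$

Expand $\prod_i(1+C/(k_i+1))$ and use (20) and (18). This gives

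$$\sum_k2^{z(k)}q_k^2\le(1+o(1))M\big(1+C\sqrt{n/m}\big)^n=(1+o(1))M.$$

Finally, $s(t)$ is comparable to $(1+t)^{-1/2}$. So (20), Cauchy–Schwarz and Lemma 1 give $\sum_kb_kq_k^2\le C^n\sigma^2$. For a path with $|\dot u|=1$ we have $\sum_kb_k(\theta\cdot k)^2=2$ in (17), and $|\mathrm E_x\theta\cdot k|\le C\sqrt n$ by Lemma 1. Hence $|\dot F_q|\le C\sqrt n\,\sigma^{-1}(\sum_kb_kq_k^2)^{1/2}\le C^n$. ∎

### 6.4 Proof of Lemma 4

We use the standard combination of chaining with (G2); see [17]. For $j\ge0$ put $\delta_j=2^{-j}/\ln(n+1)$, and let $\mathcal X_j$ be a maximal $\delta_j$-separated subset of $(\Delta,\varrho)$. By (5), $|\mathcal X_j|\le M(C_1\sqrt n/\delta_j)^n$ for an absolute $C_1\ge1$. Put

$$\ell_j^2=2n\ln(C_1\sqrt n/\delta_j)+2(j+3).$$

For $j\ge1$ and $x\in\mathcal X_j$, let $x^-$ be a nearest point of $\mathcal X_{j-1}$. With $C_2$ the constant of Lemma 1(3), impose the conditions

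$$|F_\zeta(x)|\le\ell_0\quad(x\in\mathcal X_0),\qquad|F_\zeta(x)-F_\zeta(x^-)|\le C_2\delta_{j-1}\ell_j\quad(x\in\mathcal X_j,\ j\ge1).$$

A condition of level $j$ defines a symmetric slab of measure at least $1-2e^{-\ell_j^2/2}\ge\exp(-4e^{-\ell_j^2/2})$. The product of all these measures is at least $\exp(-4M\sum_je^{-j-3})\ge e^{-M}$.

On the intersection of the slabs, continuity gives

$$\sup_\Delta|F_\zeta|<h_n:=1+\ell_0+C_2\sum_{j\ge1}\delta_{j-1}\ell_j.$$

As $n\to\infty$, we have $\ell_0^2=n\ln n+O(n\ln\ln n)$, and the sum is $O(\sqrt{n/\ln n})$. ∎

## References

1. J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
2. E. Bolthausen, J.-D. Deuschel, O. Zeitouni, Entropic repulsion of the lattice free field. *Comm. Math. Phys.* 170 (1995).
3. V. H. Can, M. H. Duong, V. H. Pham, Persistence probability of a random polynomial arising from evolutionary game theory. *J. Appl. Probab.* 56 (2019). arXiv:1804.05908.
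4. V. H. Can, M. H. Duong, V. H. Pham, On the expected number of real roots of random polynomials arising from evolutionary game theory. arXiv:2010.14198.
5. S. Chatterjee, A. Dembo, Nonlinear large deviations. *Adv. Math.* 299 (2016).
6. A. Dembo, S. Mukherjee, No zero-crossings for random polynomials and the heat equation. *Ann. Probab.* 43 (2015).
7. A. Dembo, B. Poonen, Q.-M. Shao, O. Zeitouni, Random polynomials having few or no real zeros. *J. Amer. Math. Soc.* 15 (2002).
8. M. H. Duong, T. A. Han, On the expected number of equilibria in a multi-player multi-strategy evolutionary game. *Dyn. Games Appl.* 6 (2016). arXiv:1408.3850.
9. M. H. Duong, T. A. Han, Analysis of the expected density of internal equilibria in random evolutionary multi-player multi-strategy games. *J. Math. Biol.* 73 (2016). arXiv:1505.04676.
10. M. H. Duong, T. A. Han, Random evolutionary games and random polynomials. arXiv:2304.13831.
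11. M. H. Duong, H. M. Tran, T. A. Han, On the distribution of the number of internal equilibria in random evolutionary games. *J. Math. Biol.* 78 (2019). arXiv:1711.03848.
12. N. Feldheim, O. Feldheim, S. Nitzan, Persistence of Gaussian stationary processes: a spectral perspective. *Ann. Probab.* 49 (2021).
13. C. S. Gokhale, A. Traulsen, Evolutionary games in the multiverse. *Proc. Natl. Acad. Sci. USA* 107 (2010). arXiv:1003.5839.
14. T. A. Han, A. Traulsen, C. S. Gokhale, On equilibrium properties of evolutionary multi-player games with random payoff matrices. *Theor. Popul. Biol.* 81 (2012).
15. J. Hofbauer, K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.
16. R. Law, J. C. Blackford, Self-assembling food webs: a global viewpoint of coexistence of species in Lotka–Volterra communities. *Ecology* 73 (1992).
17. M. Ledoux, Isoperimetry and Gaussian analysis. In *Lecture Notes in Mathematics* 1648. Springer, 1996.
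18. J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77 (1997).
19. S. J. Schreiber, Criteria for $C^r$ robust permanence. *J. Differential Equations* 162 (2000).
20. Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62 (1967).
21. E. Akin, Domination or equilibrium. *Math. Biosci.* 50 (1980).
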